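# Distances between Maximal Flows: Short Paths in the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal flows of a network form the efficient set of a linear multicriteria program. This set is connected but in general nonconvex, and local search for the minimum maximal flow problem moves inside it. We ask how many moves separate two of its points. In a network with node set $V$ and arc set $E$, any two maximal flows are joined by at most $|V|-2$ line segments consisting of maximal flows, and this bound is attained. If $k\ge1$ nodes meet all directed cycles after the source and the sink are identified, the worst case is $\Theta(k\log(2|V|/k))$ segments. For acyclic networks it is $\Theta(\log|V|)$. With integral capacities, any two extreme maximal flows are therefore linked by $O(|V||E|)$ efficient edges, and by $O(|E|\log|V|)$ in the acyclic case. We leave open whether these last two bounds are tight, but show that the Hirsch bound fails. We also prove that in every linear multicriteria program with a bounded feasible region, any two efficient points are joined by an efficient path along which all criteria are concave.

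**Key words:** Maximal flow, Multicriteria program, Efficient set, Connectedness, Diameter

## 1. Introduction

A network whose arc flows can only be raised may get stuck at a maximal flow of small value. Shi and Yamamoto [14] posed the problem of finding the worst such flow. Shigeno, Takahashi and Yamamoto [15] treated it as an optimization over an efficient set, and further algorithms followed [6, 16]. The local search of [15] rests on the fact that any efficient vertex can be reached from any other without leaving the efficient set. This fact says nothing about the length of the route.

Consider a network with node set $V$, source $s$, sink $t$, arc set $E$ and capacities $c\ge0$. Parallel arcs are allowed. Let $G$ be the digraph obtained by identifying $s$ and $t$. It has $n=|V|-1$ nodes and $m=|E|$ arcs, and the feasible flows are its circulations within the capacities:
$$X=\{\,x\in R^m\mid Ax=0;\ 0\le x\le c\,\},$$
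where $A$ is the incidence matrix of $G$. Conversely, any digraph yields a network when one node is split into $s$, which takes the leaving arcs, and $t$, which takes the entering arcs.

A flow $x\in X$ is *maximal* if no $x'\in X$ satisfies $x'\ge x$ and $x'\ne x$. We write $X_E$ for the set of maximal flows, and call a maximal flow *extreme* if it is a vertex of $X$. We measure distance in two ways.

- The *link distance* $\ell(x,x')$ is the least number of segments of a polygonal path from $x$ to $x'$ contained in $X_E$.
- For extreme maximal flows, the *pivot distance* $\delta(x,x')$ is the least number of edges of $X$ on a path from $x$ to $x'$ contained in $X_E$.

Our main result determines the worst case of the link distance. It is exactly $n-1$. If $k$ nodes meet all directed cycles of $G$, it is $\Theta(k\log(2n/k))$. Neither bound depends on the capacities or on the number of arcs. For integral capacities the pivot distance is at most $m+n-1$ times these bounds.

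The connectedness theorems for efficient sets, from Isermann [8] and Naccache [12] to recent work such as Hieu [7], are qualitative. For general criteria no polynomial bound can hold. Two linear criteria can produce an efficient frontier with exponentially many corners (Murty [11]), even over a flow polytope (Ruhe [13]).

Short paths are known when the whole polytope may be used. Dadush and Hähnle [3] bound the diameter of a $d$-dimensional totally unimodular polyhedron by $O(d^3\log d)$. Borgwardt, De Loera and Finhold [2] prove the Hirsch bound for flow polytopes, which gives $m+n-1$. Such paths need not stay in $X_E$, and we show that the bound of [2] is false for those that do. We know of no earlier estimate for paths confined to the maximal flows. A similar contrast between linear and logarithmic numbers of rounds occurs in a different model, the loop-free route updates of Ludwig, Marcinkowski and Schmid [10].

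Section 2 collects the tools. Section 3 strengthens the connectedness theorem for general linear multicriteria programs and derives the bound $\ell\le m$ without using the network structure. Section 4 proves the upper bounds for networks, and Section 5 constructs the worst cases. Section 6 states what remains open.

## 2. Preliminaries on Efficient Faces

Let $X$ be a polytope and $C$ a matrix. A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\neq Cx$. The set of efficient points is again denoted by $X_E$. Maximal flows are the case $C=I$. The following is classical; see [15, Theorem 2.2].

**Theorem 2.1.** *A point is efficient if and only if it maximizes $\lambda Cx$ over $X$ for some row vector $\lambda>0$. Finitely many such vectors suffice for all of $X_E$.*

In the rest of this section $X$ is the set of feasible flows. An arc $h$ is *saturated* if $x_h=c_h$. A loop of $G$ is saturated by every maximal flow, so we delete all loops.

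The support of a nonzero nonnegative circulation contains a directed cycle. This gives the following characterization, one direction of which is Lemma 4.3(i) of [15].

**Lemma 2.2.** *A feasible flow is maximal if and only if its unsaturated arcs contain no directed cycle of $G$.*

For a row vector $\lambda$, let $F(\lambda)$ be the face of $X$ on which $\lambda x$ is maximum. A *cycle vector* $\gamma\in\{0,\pm1\}^m$ is the signed incidence vector of a simple cycle of $G$, whose arcs may be traversed in either direction. Every edge of $X$ is parallel to a cycle vector. We use the standard optimality conditions for network flows [1, Chapter 9].

**Theorem 2.3.** *Let $\lambda$ be integral.*

*(i) A flow $x\in X$ lies in $F(\lambda)$ if and only if $\lambda\gamma\le0$ for every cycle vector $\gamma$ that is a feasible direction at $x$.*

*(ii) There is an integral function $p$ on the nodes of $G$ such that every $x\in F(\lambda)$ satisfies, for each arc $h=(i,j)$,*
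$$\lambda_h+p(i)-p(j)>0\ \Rightarrow\ x_h=c_h,\qquad \lambda_h+p(i)-p(j)<0\ \Rightarrow\ x_h=0. \tag{2.1}$$
*Conversely, a feasible flow satisfying (2.1) for some $p$ lies in $F(\lambda)$.*

**Theorem 2.4** (Borgwardt, De Loera and Finhold [2, Theorem 1]). *The flow polytope of a network with $n$ nodes, $m$ arcs, and integral supplies and capacities has diameter at most $m+n-1$.*

**Definition 2.5.** A *chain of length $q$* from $x$ to $x'$ is a sequence $F_1,\dots,F_q$ of faces of $X$, all contained in $X_E$, such that $x\in F_1$, $x'\in F_q$, and consecutive faces intersect.

**Lemma 2.6.** *If there is a chain of length $q$ from $x$ to $x'$, then $\ell(x,x')\le q$. If moreover $c$ is integral and $x,x'$ are vertices, then $\delta(x,x')\le q(m+n-1)$.*

*Proof.* Choose a vertex of $X$ in each face $F_i\cap F_{i+1}$. Joining $x$, these vertices and $x'$ in order proves the first claim. Each $F_i$ is obtained by fixing some arcs at their bounds. Deleting those arcs and adjusting the supplies shows that $F_i$ is a flow polytope, so Theorem 2.4 applies within it. □

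## 3. Concave Paths in the Efficient Set

In this section $X$ is any polytope and $C$ is any matrix. We construct a sequence of efficient points, each of which is at least as good in every criterion as the midpoint of its neighbors, and pass to the limit. Descombes and Lang [4] use a related midpoint construction to obtain convex geodesic bicombings in metric spaces such as injective hulls. Their iteration relies on a contraction property, in place of which we use Kakutani's theorem [9].

**Theorem 3.1.** *For any $x^0,x^1\in X_E$ there is a continuous piecewise linear path $x:[0,1]\to X_E$ from $x^0$ to $x^1$ such that every component of $Cx(\theta)$ is concave in $\theta$.*

*Proof.* Put $Y=CX$ and $Y_E=CX_E$. By Theorem 2.1, $Y_E$ is closed. For $a\in Y$ let $\Phi(a)$ be the set of optimum solutions of
$$\max\Big\{\sum_h w_h\ \Big|\ w\in Y;\ w\ge a\Big\}.$$
This is a nonempty compact convex subset of $Y_E$. By linear programming duality the optimum value is a minimum of finitely many affine functions of $a$. It is thus continuous on $Y$, and $\Phi$ has a closed graph.

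Fix $N\ge2$ and put $y_0=Cx^0$, $y_N=Cx^1$. Kakutani's theorem, applied on $Y^{N-1}$, gives points
$$y_i\in\Phi\big((y_{i-1}+y_{i+1})/2\big),\qquad i=1,\dots,N-1.$$
The slopes $u_i=N(y_i-y_{i-1})$ satisfy $u_1\ge\dots\ge u_N$, and their average is $\Delta=Cx^1-Cx^0$. Let $\lambda^0,\lambda^1>0$ be weights for $x^0,x^1$ as in Theorem 2.1. Then
$$u_1\in\{u\mid u\ge\Delta;\ \lambda^0u\le0\},\qquad u_N\in\{u\mid u\le\Delta;\ \lambda^1u\ge0\}.$$
Both sets are bounded and independent of $N$. Hence the piecewise linear functions taking the value $y_i$ at $i/N$ are componentwise concave and have a common Lipschitz constant. By the Arzelà–Ascoli theorem a subsequence converges uniformly to a continuous, componentwise concave function $y$. Since every $y_i$ lies in the closed set $Y_E$, so does every $y(\theta)$.

For each of the finitely many weights $\lambda$ of Theorem 2.1, consider the set of $\theta$ at which $\lambda y(\theta)=\max_{w\in Y}\lambda w$. By concavity it is a closed interval, possibly empty. On this interval a positive combination of the concave components of $y$ is constant, so each component is affine. The intervals cover $[0,1]$, and therefore $y$ is piecewise linear.

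Choose preimages in $X$ of its break points, with $x^0$ and $x^1$ at the ends, and interpolate linearly. The resulting path satisfies $Cx(\theta)=y(\theta)\in Y_E$, so it lies in $X_E$. □

**Corollary 3.2.** *Let $C=I$ and $X=\{x\in R^m\mid Dx=b;\ 0\le x\le c\}$ for an arbitrary matrix $D$. Then the path of Theorem 3.1 can be chosen with at most $m$ segments. Along it, $x_h$ never falls below $\min\{x^0_h,x^1_h\}$, and $\{\theta\mid x_h(\theta)=c_h\}$ is an interval, possibly empty.*

*Proof.* The last sentence follows from concavity. We also need the following observation: if $x\in X_E$, and $x'\in X$ attains every upper bound that $x$ attains, then $x'\in X_E$. Indeed, a nonzero feasible direction $u\ge0$ at $x'$ would be feasible at $x$.

If $x^1$ attains no upper bound, the observation gives $X_E=X$, and one segment suffices. Otherwise take the path of Theorem 3.1 and put $J_h=\{\theta\mid x_h(\theta)=c_h\}$. Let $\theta_1<\dots<\theta_{q-1}$ be the right end points of these closed intervals that lie in $(0,1)$, and put $\theta_0=0$, $\theta_q=1$. Since some $J_h$ contains $1$, we have $q\le m$.

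For $\theta$ slightly larger than $\theta_{i-1}$, every $J_h$ containing $\theta$ contains $[\theta_{i-1},\theta_i]$. By the observation applied to $x(\theta)$, the segment from $x(\theta_{i-1})$ to $x(\theta_i)$ lies in $X_E$. Linear interpolation at the points $\theta_i$ preserves concavity, which completes the proof. □

## 4. Short Paths between Maximal Flows

We return to networks. Theorem 4.5 of [15] supports each maximal flow by weights between $1$ and $m$. By allowing zero weights we can work entirely with weights in $\{0,1,2,3\}$. The paths of this section are not claimed to be concave.

**Definition 4.1.** An integral weight $\lambda\ge0$ is *covering* if every directed cycle of $G$ has an arc of positive weight. A *star* at a node $v$ is a row vector whose entries are $0$ or $1$ on the arcs entering $v$, are $0$ or $-1$ on the arcs leaving $v$, and are $0$ elsewhere.

**Lemma 4.2.** *(i) If $\lambda$ is covering, then $F(\lambda)\subseteq X_E$.*

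*(ii) If $\lambda$ and $\mu$ are integral and differ by a star, then $F(\lambda+\mu)\subseteq F(\lambda)\cap F(\mu)$. In particular $F(\lambda)$ and $F(\mu)$ intersect.*

*Proof.* (i) Augmenting along an unsaturated directed cycle increases $\lambda x$, so Lemma 2.2 applies.

(ii) Let $\sigma$ be a star at $v$ and $\gamma$ a cycle vector. If the cycle passes through $v$, the arc by which it arrives contributes $0$ or $1$ to $\sigma\gamma$, and the arc by which it departs contributes $0$ or $-1$. All other arcs contribute $0$. Thus $|\lambda\gamma-\mu\gamma|\le1$.

Let $x\in F(\lambda+\mu)$ and let $\gamma$ be a feasible direction at $x$. The integers $\lambda\gamma$ and $\mu\gamma$ differ by at most one and have a nonpositive sum. Hence both are nonpositive, and Theorem 2.3(i) gives $x\in F(\lambda)\cap F(\mu)$. □

**Theorem 4.3.** *If $n\ge2$, any two maximal flows are joined by a chain of length at most $n-1=|V|-2$.*

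*Proof.* For a linear order $\pi$ of the nodes of $G$, let $\lambda^\pi$ be the indicator vector of the arcs that point backward. This weight is covering. Moving one node $v$ to an earlier position, past a set $J$ of nodes, raises the weight by one on the arcs from $J$ to $v$ and lowers it by one on the arcs from $v$ to $J$. This change is a star. By Lemma 4.2, orders that differ by moving one node give intersecting faces contained in $X_E$.

Let $x,x'\in X_E$. By Lemma 2.2 there are orders $\pi,\pi'$ whose backward arcs are saturated by $x,x'$, respectively. Then $x\in F(\lambda^\pi)$ and $x'\in F(\lambda^{\pi'})$.

We may assume that some two nodes have the same relative position in both orders. Otherwise $\pi'$ is the reverse of $\pi$, and the first node $v$ of $\pi$ is the last of $\pi'$. Then $x$ saturates all arcs entering $v$, and $x'$ saturates all arcs leaving $v$. By conservation, the total entering and leaving capacities at $v$ are equal. So $x'$ saturates every arc at $v$, and we may move $v$ to the front of $\pi'$.

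Call these two nodes placed. Take the remaining nodes one at a time, move each so that it and the placed nodes appear as in $\pi'$, and call it placed. After $n-2$ moves we reach $\pi'$. The $n-1$ orders encountered give the chain. □

When few nodes meet all directed cycles, half of the nodes can be handled at once. For a $0/1$ weight $\mu$ and a node set $W$, let $\mu_W$ agree with $\mu$ on the arcs whose heads lie in $W$ and vanish elsewhere. The next lemma combines two familiar devices: rescaling node potentials, as in cost scaling [1, Chapter 10], and selecting sparsely occupied levels, as in Even and Tarjan [5].

**Lemma 4.4.** *Let $\rho$ be an integral weight, $\mu$ a $0/1$ weight and $W$ a node set. There is $W'\subseteq W$ with $|W'|\le|W|/2$ and*
$$F(2\rho+\mu_W)\subseteq F(\rho+\mu_{W'}).$$

*Proof.* Put $\lambda=2\rho+\mu_W$ and take $p$ from Theorem 2.3(ii). Let
$$W'=\{v\in W\mid p(v)\text{ is even}\}.$$
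Adding one to every value of $p$ if necessary, we have $|W'|\le|W|/2$.

Put $\lambda'=\rho+\mu_{W'}$ and $p'=\lfloor p/2\rfloor$. For each arc $h=(i,j)$, the definition of $W'$ gives
$$\lambda'_h=\lfloor p(j)/2\rfloor-\lfloor(p(j)-\lambda_h)/2\rfloor,$$
and hence
$$\lambda'_h+p'(i)-p'(j)=\lfloor p(i)/2\rfloor-\lfloor(p(j)-\lambda_h)/2\rfloor.$$
If the right side is positive, so is $\lambda_h+p(i)-p(j)$, and likewise if it is negative. Thus every flow satisfying (2.1) for $(\lambda,p)$ satisfies it for $(\lambda',p')$. □

**Theorem 4.5.** *Suppose that a set $K$ of $k\ge1$ nodes meets every directed cycle of $G$. Then any two maximal flows are joined by a chain of length at most*
$$2k\big(\lceil\log_2(n/k)\rceil+2\big)+1.$$

*Proof.* Let $\rho$ be the indicator vector of the arcs with head in $K$. Given $x\in X_E$, let $\mu$ be the indicator vector of its saturated arcs. Both weights are covering, and $x\in F(\mu)$. Every weight used below is at least $\mu$ or at least $\rho$, and so is covering. We build a chain from $F(\mu)$ to $F(\rho)$ by Lemma 4.2.

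The vector $\rho$ is a sum of $k$ stars. Adding them one at a time leads in $k$ steps to $F(\rho+\mu_W)$, where $W$ is the set of all nodes.

Suppose the chain ends in $F(\rho+\mu_W)$. Another $k$ steps lead to $F(2\rho+\mu_W)$. By Lemma 4.4 we may replace this last face by a face $F(\rho+\mu_{W'})$ containing it, with $|W'|\le|W|/2$.

After $j=\lceil\log_2(n/k)\rceil$ such rounds we have $|W|\le k$. Then $\mu_W$ is a sum of at most $k$ stars, and removing them leads to $F(\rho)$. The total number of steps is at most $k(j+2)$.

The face $F(\rho)$ does not depend on $x$. Joining the chains of two maximal flows there gives at most $2k(j+2)+1$ faces. □

In an acyclic network every directed cycle of $G$ passes through the identified node, so $k=1$ is allowed. Lemma 2.6 now yields the following.

**Corollary 4.6.** *Let $n\ge2$ and let $c$ be integral. Any two extreme maximal flows satisfy*
$$\delta(x,x')\le(n-1)(m+n-1).$$
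*If the network is acyclic, they also satisfy*
$$\delta(x,x')\le(2\lceil\log_2n\rceil+5)(m+n-1).$$

After isolated nodes are discarded, these bounds are $O(mn)$ and $O(m\log n)$. The polygonal paths are also easy to compute. By Lemma 4.2(ii) each corner is found by solving one minimum cost circulation problem, and each use of Lemma 4.4 requires one more.

## 5. Worst-Case Networks

We first show that Theorem 4.3 is sharp.

**Theorem 5.1.** *For every $n\ge2$ there is a network with $|V|=n+1$ that has two maximal flows at link distance $n-1$. All directed cycles of its digraph $G$ are met by $\lceil n/2\rceil$ nodes.*

*Proof.* Take nodes $1,\dots,n$, read cyclically. For $i=1,\dots,n$ take an arc $a_i=(i,i+1)$ of capacity $n+i$ and an arc $b_i=(i+1,i)$ of capacity $n$. The directed cycles are the pairs $\{a_i,b_i\}$, the cycle of all $a_i$ and the cycle of all $b_i$. The odd-numbered nodes meet them all.

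Conservation says that $\theta=x_{a_i}-x_{b_i}$ does not depend on $i$. Saturation of $a_i$ implies $\theta\ge i$, and saturation of $b_i$ implies $\theta\le i$. By Lemma 2.2 the maximal flows are therefore exactly
$$x_{a_i}=n+\min\{i,\theta\},\qquad x_{b_i}=x_{a_i}-\theta,\qquad 1\le\theta\le n.$$
They form a simple polygonal line with corners at $\theta=2,\dots,n-1$. Its ends are at link distance $n-1$. □

To match Theorem 4.5 we build a network in which saturated arcs can be released only in a prescribed order of levels. The next lemma supplies the levels.

**Lemma 5.2.** *Let $k,\nu\ge1$, $L=k2^\nu$ and $d=\nu\lceil k/2\rceil$. Give position $i\in\{0,\dots,L\}$ the color $\chi(i)=i\bmod k$. The positions can be assigned levels in $\{0,\dots,d\}$ with the following properties.*

*(i) Positions $0$ and $L$ have level $d$, and every level occurs.*

*(ii) For each $j\in\{0,\dots,d-1\}$ there is a strict linear order $\prec_j$ of the colors such that $\chi(i)\prec_j\chi(i')$ whenever $i<i'$ both have level greater than $j$ and all positions between them have level less than $j$.*

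*Proof.* Identify positions $0$ and $L$, and read the colors as a cyclic word. We delete letters in rounds $0,\dots,d-1$. The level of a position is the round in which it is deleted, or $d$ if it is never deleted. In each round, the deleted letters cut the current word into runs of survivors. For (ii) it suffices that all runs of a round be increasing in one order of the colors.

We group the rounds into $\nu$ stages of $\lceil k/2\rceil$ rounds. At the start of a stage the word consists of an even number of copies of a permutation $a_1\cdots a_k$ of the colors. Number the copies from $1$, beginning at position $0$. In the $q$th round of the stage, delete $a_{2q-1}$ from every even-numbered copy and, if $2q\le k$, delete $a_{2q}$ from every odd-numbered copy.

If $2q\le k$, the runs are
$$a_{2q+1}a_{2q+2}\cdots a_k\ a_2a_4\cdots a_{2q-2}\qquad\text{and}\qquad a_{2q}a_{2q+1}\cdots a_k\ a_1a_3\cdots a_{2q-1},$$
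where empty ranges are omitted. Both are increasing in the order
$$a_{2q}\prec\dots\prec a_k\prec a_1\prec\dots\prec a_{2q-1}.$$
If $2q=k+1$, every run is $a_1a_3\cdots a_k\,a_2a_4\cdots a_{k-1}$, and we take this as the order.

After the stage the word consists of half as many copies of the permutation $a_1a_3\cdots a_2a_4\cdots$. Since we begin with $2^\nu$ copies, all $\nu$ stages can be carried out. Every round deletes a letter, and position $0$ is never deleted. This proves (i). □

For $k=1$, the level of an inner position $i$ is the exponent of $2$ in $i$.

**Theorem 5.3.** *Let $k,\nu\ge1$ and $d=\nu\lceil k/2\rceil\ge2$. There is a network with $n=k(2^\nu+1)-2$ in which $k$ nodes meet all directed cycles of $G$ and two maximal flows have link distance at least $d-1$. For $k=1$ the network is acyclic, $|V|=2^\nu$, and this bound is $\log_2|V|-1$.*

*Proof.* Use the colors and levels of Lemma 5.2. The nodes of $G$ are $K=\{r_0,\dots,r_{k-1}\}$ and $w_1,\dots,w_{L-2}$. We also write $w_0=w_{L-1}=r_0$. For $i=1,\dots,L-1$ take the following arcs:

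- a *main arc* $g_i=(w_{i-1},w_i)$ of capacity $(2L)^d$;
- if $i$ has level $j\ge1$, two *side arcs* $e_i=(r_{\chi(i)},w_{i-1})$ and $f_i=(w_i,r_{\chi(i)})$, each of capacity $(2L)^j$.

Arcs inherit the level of their index. Deleting $K$ leaves a path, so $K$ meets all directed cycles. We split $r_0$ into $s$ and $t$, which gives an acyclic network when $k=1$.

For $0\le j<d$, let $H_j$ consist of the side arcs of level greater than $j$ and the reversals of the main arcs of level less than $j$.

*Claim 1: $H_j$ is acyclic.*

A directed cycle of $H_j$ must meet $K$. Cut it into pieces at its nodes in $K$. A piece starts with some $e_{i'}$, or else starts at $w_{L-1}$, in which case we put $i'=L$. It then follows the reversals of $g_{i'-1},\dots,g_{i+1}$, possibly none. It ends with $f_i$, or else ends at $w_0$, in which case $i=0$.

Here $i<i'$, both have level greater than $j$, and all positions between them have level less than $j$. So the piece leads from $r_{\chi(i')}$ to $r_{\chi(i)}$ with $\chi(i)\prec_j\chi(i')$. The colors cannot decrease all the way around a cycle, which proves the claim.

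Let $x^0$ saturate all main arcs and vanish on all side arcs. It is feasible, and its unsaturated arcs form $H_0$. Hence $x^0$ is maximal.

*Claim 2: if $j<d$ and $x\in X$ saturates all main arcs of level at least $j$, then $x$ saturates no side arc of level greater than $j$.*

After the main arcs are reversed, $x-x^0$ becomes a nonnegative circulation. It is supported on side arcs and on reversed main arcs of level less than $j$. Decompose it into flows on directed cycles. By Claim 1 each of these cycles uses a side arc of level at most $j$. Their total amount is thus at most $2(L-1)(2L)^j<(2L)^{j+1}$. This also bounds the flow of $x$ on each side arc, which proves the claim.

Choose a position $i^*$ of level $d-1$, and send $(2L)^{d-1}$ units around $e_{i^*},g_{i^*},f_{i^*}$. Let $x^*$ be a maximal flow that is componentwise at least this flow. Then $x^*$ saturates $e_{i^*}$.

Suppose a polygonal path in $X_E$ has corners $x^0,x^1,\dots,x^q=x^*$ with $q\le d-2$. We show by induction that $x^j$ saturates all main arcs of level at least $j$. This holds for $j=0$. Assume it for some $j<q$, and let $g_i$ have level greater than $j$. By Claim 2, $e_i$ and $f_i$ are unsaturated at $x^j$, hence also at the midpoint of $x^j$ and $x^{j+1}$. The midpoint is maximal, so by Lemma 2.2 it saturates $g_i$. Therefore $x^{j+1}$ saturates $g_i$.

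Claim 2 with $j=q$ now says that $x^*$ does not saturate $e_{i^*}$, a contradiction. □

**Corollary 5.4.** *Let $n\ge2$ and $1\le k\le n$. Let $\ell_{\max}(n,k)$ be the largest link distance over all networks whose digraph $G$ has $n$ nodes, some $k$ of which meet all directed cycles. Then*
$$\tfrac1{10}\,k\log_2(2n/k)\ \le\ \ell_{\max}(n,k)\ \le\ 7k\log_2(2n/k).$$

*Proof.* The upper bound follows from Theorem 4.5 and Lemma 2.6. For the lower bound we may add isolated nodes to a smaller example.

If $n<8k$, apply Theorem 5.1 with $\min\{n,2k\}$ nodes. The distance is at least $k/2$, while $\log_2(2n/k)<4$.

If $n\ge8k$, apply Theorem 5.3 with $\nu=\lfloor\log_2(n/k)\rfloor-1\ge2$. The example has at most $k2^{\nu+1}\le n$ nodes. The distance is at least $d/2\ge k\nu/4$, while $\log_2(2n/k)<\nu+3\le5\nu/2$. □

Finally, the bound of Theorem 2.4 does not survive the restriction to efficient edges.

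**Theorem 5.5.** *For every $m\ge14$ there is an acyclic network with nine nodes, $m$ arcs including parallel ones, and integral capacities, in which two extreme maximal flows have pivot distance at least $2m-26$. For $m>33$ this exceeds the bound $m+n-1=m+7$.*

*Proof.* Put $q=m-13$. The nodes are $s,o,t$ and $u_i,v_i$ for $i=1,2,3$. The arcs are:

- from $s$ to $o$, one arc of capacity $2q$ and $q$ arcs of capacity $1$;
- $(o,u_i)$ and $(v_i,t)$ for each $i$, of capacity $q$;
- $(u_i,v_j)$ for $i\ne j$, of capacity $2q$.

Arcs of the last kind carry at most $q$ and so are never saturated.

Let $x^1$ send $q$ units through each of $(u_2,v_3)$ and $(u_3,v_2)$. Let $x^2$ send $q$ units through each of $(u_1,v_3)$ and $(u_3,v_1)$. Both use only the arc of capacity $2q$ to leave $s$. They are maximal by Lemma 2.2. They are vertices because the arcs strictly between their bounds form a forest.

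The maximum flow value is $3q$. A maximal flow of smaller value leaves unsaturated some arc from $s$ to $o$, some $(o,u_i)$ and some $(v_j,t)$. By Lemma 2.2, $i=j$ for every such pair. Thus the index $i$ is unique, and it is locally constant on the maximal flows of value less than $3q$. It equals $1$ at $x^1$ and $2$ at $x^2$.

Hence every path of efficient edges from $x^1$ to $x^2$ attains the value $3q$, and it does so at a vertex. There all $q$ unit arcs from $s$ to $o$ are saturated, whereas they are empty at $x^1$ and $x^2$. A cycle vector increases at most one of these parallel arcs and decreases at most one. So the path has at least $q$ edges before that vertex and $q$ edges after it. □

## 6. Conclusions

The worst link distance between maximal flows is exactly $|V|-2$. It falls to $\Theta(k\log(2|V|/k))$ when $k$ nodes meet all directed cycles of $G$, and to $\Theta(\log|V|)$ for acyclic networks.

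The minimum maximal flow problem has an optimum solution at a vertex [15, Theorem 2.5]. For integral capacities, every starting vertex of the adjacent vertex search is therefore within $O(|V||E|)$ efficient edges of a global optimum, and within $O(|E|\log|V|)$ in an acyclic network. Our paths are built from both end points and need not decrease the flow value, so they do not solve this NP-hard problem.

We have not determined the worst pivot distance, which lies between $2|E|-26$ and $O(|V||E|)$. Whether it is $O(|E|)$ remains open, even for acyclic networks.

## References

1. R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, 1993).
2. S. Borgwardt, J.A. De Loera and E. Finhold, The diameters of network-flow polytopes satisfy the Hirsch conjecture, *Mathematical Programming* **171** (2018) 283–309.
3. D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, *Discrete & Computational Geometry* **56** (2016) 882–909.
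4. D. Descombes and U. Lang, Convex geodesic bicombings and hyperbolicity, *Geometriae Dedicata* **177** (2015) 367–384.
5. S. Even and R.E. Tarjan, Network flow and testing graph connectivity, *SIAM Journal on Computing* **4** (1975) 507–518.
6. J. Gotoh, N.V. Thoai and Y. Yamamoto, Global optimization method for solving the minimum maximal flow problem, *Optimization Methods and Software* **18** (2003) 395–415.
7. V.T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029 (2026).
8. H. Isermann, The enumeration of the set of all efficient solutions for a linear multiple objective program, *Operational Research Quarterly* **28** (1977) 711–725.
9. S. Kakutani, A generalization of Brouwer's fixed point theorem, *Duke Mathematical Journal* **8** (1941) 457–459.
10. A. Ludwig, J. Marcinkowski and S. Schmid, Scheduling loop-free network updates: It's good to relax!, in: *Proceedings of the ACM Symposium on Principles of Distributed Computing* (2015).
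11. K.G. Murty, Computational complexity of parametric linear programming, *Mathematical Programming* **19** (1980) 213–219.
12. P.H. Naccache, Connectedness of the set of nondominated outcomes in multicriteria optimization, *Journal of Optimization Theory and Applications* **25** (1978) 459–467.
13. G. Ruhe, Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, *Zeitschrift für Operations Research* **32** (1988) 9–27.
14. J.M. Shi and Y. Yamamoto, A global optimization method for minimum maximal flow problem, *Acta Mathematica Vietnamica* **22** (1997) 271–287.
15. M. Shigeno, I. Takahashi and Y. Yamamoto, Minimum maximal flow problem: An optimization over the efficient set, *Journal of Global Optimization* **25** (2003) 425–443.
16. Y. Yamamoto and D. Zenke, Outer approximation method for the minimum maximal flow problem, Discussion Paper 1115, Department of Social Systems and Management, University of Tsukuba (2005).
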